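# The Infinite-Population Model of a Genetic Algorithm Over Its Whole Time History: Vanishing Mutation and a Nondegenerate Global Maximum

Claude

*Autonomous unpublished manuscript*

***Abstract*—The infinite-population theorem of Qi and Palmieri describes a fixed generation of a genetic algorithm, with proportional selection and mutation, as the population size $N$ grows. We determine for how long this description holds when the mutation size $\sigma_k$ tends to zero. The fitness on $\mathbb R^m$ is assumed bounded above and away from zero, with one well-separated, smooth, nondegenerate global maximum. Elsewhere it need only be measurable. Mutations are centered and nondegenerate, satisfy a third-moment bound, and can reach the optimum. Let $S_n=\sum_{k<n}\sigma_k^2$. We prove that the model keeps a fixed small accuracy, in the bounded Lipschitz distance, until $S_n=e^{\Theta(N)}$ and no longer. In particular, the whole time history converges if and only if $\sum_k\sigma_k^2<\infty$. For Gaussian mutation with $\sigma_k$ nonincreasing and $1/\sigma_k$ of bounded increments, the expected largest error of a bounded Lipschitz statistic over $n$ generations is $O(\sqrt{\log(2N+S_n)/N})$. For Gaussian mutation with $\sigma_k\propto (k+1)^{-\gamma}$, $1/2<\gamma<1$, the resulting whole-history rate $\sqrt{\log N/N}$ is optimal.**

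## I. Introduction

Population-based search is often analyzed by replacing the random population with a deterministic probability distribution. For genetic algorithms in continuous space, the basic statement is Theorem 1 of Qi and Palmieri [1], which follows Ermakov and Zhiglyavskii [2]. It asserts that, for a fitness bounded above and away from zero and a bounded mutation density, the distribution of each generation obeys an explicit recursion as $N\to\infty$.

That theorem concerns a fixed generation. The recursion, however, is used to study optimization, where the number of generations tends to infinity and the mutation is gradually turned off [1, Theorem 3]. A real run keeps $N$ fixed during this process. One therefore needs to know whether, and for how long, the run follows the recursion. Three lines of work bear on this question.

1) *Studies of evolutionary algorithms:* Song and Li [3] showed that the proof in [1] uses a false independence claim, and that exchangeability of the population does not suffice. Borghi [4], [5] obtained large-population limits in transport distances. Neto et al. [6] study global optimization through successive limits of large population, long time and small mutation. Cerf [7] treated a fixed population with vanishing mutation, on a finite space and with increasing selection pressure.

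2) *Studies of Feynman–Kac particle systems:* For an independent initial sample, the fixed-generation limit is part of the theory in [8]. Time-uniform estimates are classical under mixing conditions [8]–[10], and noncompact spaces are treated in [11]–[14]. Del Moral, Gerber and Jasra [13] prove the time-uniform rate $N^{-1/2}$ for time-homogeneous models under Lyapunov conditions. Closest to our results, Del Moral and Gerber [14] bound the largest Kolmogorov error over $n$ generations, with probability $1-q$, by
$$C\epsilon\log(1+1/\epsilon),\qquad \epsilon=\sqrt{(1+\log(n/q))/N}.$$
These long-time estimates rest on a minorization of the mutation kernels, which is lost when the mutation size tends to zero.

3) *Studies in population genetics:* Under rare mutation, a population is expected to wander with a stationary law proportional to a power of the fitness of order $N$ [15]. Persistence times exponential in $N$ have been proved for discrete sharp-peak landscapes [16].

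4) *Outline of this paper:* Section II gives the algorithm and the assumptions. These are bounded fitness, a nondegenerate global maximum, and centered mutation of size $\sigma_k\to0$ that can reach the optimum. Section III shows that the validity of the recursion is then governed by the accumulated mutation variance, and gives a necessary and sufficient condition for convergence of the whole history. Section IV gives the rate for regularly decreasing Gaussian mutation, with a matching lower bound for polynomial schedules. To our knowledge, neither the criterion nor the rate was known. Most proofs are deferred to the appendices.

## II. Algorithm Formulation and Assumptions

The fitness to be maximized is a measurable function $g$ on $\mathbb R^m$. The algorithm is that of [1, Theorem 1], without crossover.

**S1:** Draw $x_0^1,\dots,x_0^N$ independently from a law $\mu_0$.

**S2:** (Selection) Draw $N$ parents independently from generation $k$, choosing $x_k^j$ with probability $g(x_k^j)/\sum_l g(x_k^l)$.

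**S3:** (Mutation) Independently replace each parent $x$ by a point $x+w$ with law $M_k(x,\cdot)$. These points form generation $k+1$. Return to **S2**.

Write $\mu(\varphi)=\int\varphi\,d\mu$, and let $\|\cdot\|$ be the supremum norm. The empirical distribution of generation $k$ is $\nu_k=N^{-1}\sum_i\delta_{x_k^i}$. Put $Q_k\varphi=g\,M_k\varphi$ and $Q_{p,k}=Q_p\cdots Q_{k-1}$, with $Q_{k,k}$ the identity. The recursion of [1] is
$$\mu_{k+1}=\Phi_k(\mu_k),\qquad \Phi_k(\mu)(\varphi)=\frac{\mu(Q_k\varphi)}{\mu(g)}.\tag{1}$$
Thus $\mu_k(\varphi)=\mu_p(Q_{p,k}\varphi)/\mu_p(Q_{p,k}1)$. Let $\mathcal F_k$ be the history up to generation $k$. Given $\mathcal F_{k-1}$, the members of generation $k$ are independent with law $\pi_k=\Phi_{k-1}(\nu_{k-1})$.

We use the following conditions.

a) $0<g_{\min}\le g\le g_{\max}<\infty$.

b) There is a point $x^*$ with $\sup_{|x-x^*|\ge\delta}g(x)<g(x^*)$ for every $\delta>0$. Near $x^*$ the function $g$ is $C^3$, and its Hessian at $x^*$ is negative definite.

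c) There are $\kappa\ge1$ and positive numbers $\sigma_k\to0$ such that, for every parent and every unit vector $e$, the displacement at time $k$ satisfies
$$E[w]=0,\qquad E[(e\cdot w)^2]\ge\sigma_k^2/\kappa,\qquad E|w|^3\le\kappa\sigma_k^3 .$$

d) $x^*$ belongs to the support of $\mu_k$ for every $k\ge1$.

Condition a) is condition (A) of [1]. Condition b) allows any number of local maxima and discontinuities away from $x^*$. Condition c) allows parent-dependent mutation and nonmonotone schedules. Condition d) holds whenever the mutation densities are everywhere positive.

We normalize so that $x^*=0$ and $g(0)=g_{\max}=1$, and set
$$\rho=1/g_{\min},\qquad r(x)=\min(|x|,1),\qquad S_n=\sum_{k<n}\sigma_k^2 .$$
The bounded Lipschitz distance $d(\mu,\nu)$ is the supremum of $|\mu(\varphi)-\nu(\varphi)|$ over $1$-Lipschitz $\varphi$ with $\|\varphi\|\le1$. Note that $d(\mu,\delta_0)\le2\mu(r)$.

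The positive constants $c,C$ may change from line to line. They may depend on $m$, $g$, $\mu_0$ and the sequence of mutation kernels. They never depend on $N$, on the generation, or on the test function.

## III. Convergence of the Whole Time History

We first recall the known estimate for a fixed generation [8].

*Lemma 1:* Assume a). For each $k$ there are $c_k,C_k>0$ such that, for $\|\varphi\|\le1$ and $t>0$,
$$\Pr\{|\nu_k(\varphi)-\mu_k(\varphi)|>t\}\le C_ke^{-c_kNt^2}.$$
Moreover, for fixed $k$ and $\epsilon>0$, $\Pr\{d(\nu_k,\mu_k)>\epsilon\}$ decays exponentially in $N$.

The first claim follows by induction from Hoeffding's inequality and the identity
$$(\nu_{k+1}-\mu_{k+1})(\varphi)=(\nu_{k+1}-\pi_{k+1})(\varphi)+\frac{(\nu_k-\mu_k)\big(Q_k(\varphi-\mu_{k+1}(\varphi))\big)}{\nu_k(g)}.$$
For the second, take a ball carrying all but $\epsilon/10$ of $\mu_k$. Apply the first claim to its indicator and to a finite $\epsilon/10$-net of the test functions restricted to it.

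The main theorem removes the restriction to a fixed generation.

*Theorem 1 (Lifetime of the Infinite-Population Model):* Assume a)–d). Then $\mu_k\to\delta_{x^*}$ weakly, and the following hold.

(i) For every $\epsilon>0$ there are $c,C>0$, depending on $\epsilon$, such that for all $N,n\ge1$,
$$\Pr\Big\{\max_{k\le n}d(\nu_k,\mu_k)>\epsilon\Big\}\le C(1+S_n)e^{-cN}.\tag{2}$$

(ii) There are $\epsilon_0,C>0$ such that for all $N,n\ge1$,
$$\Pr\Big\{\max_{k\le n}d(\nu_k,\mu_k)\le\epsilon_0\Big\}\le e^{CN}/S_n.\tag{3}$$

Consequently,
$$\sup_{k\ge0}d(\nu_k,\mu_k)\xrightarrow[N\to\infty]{}0\ \text{ in probability}\quad\Longleftrightarrow\quad\sum_k\sigma_k^2<\infty .\tag{4}$$

The proof is in Appendix B.

If the series converges, then outside an event of exponentially small probability a run follows (1) to within $\epsilon$ forever. It therefore settles near the global maximum. This is a finite-population counterpart of [1, Theorem 3].

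If the series diverges, fix $\epsilon\le\epsilon_0$ and let $T$ be the first generation with error greater than $\epsilon$. Then $T$ is almost surely finite, and $e^{cN}\le S_T\le e^{CN}$ with probability tending to one. For $\sigma_k=(k+1)^{-1/2}$, for example, $T$ is doubly exponential in $N$.

A union bound over generations would give $n$ in (2) in place of $S_n$. The next lemma is what avoids this loss. Selection compensates for its own sampling noise, so a generation contributes to the escape probability only in proportion to its mutation variance.

*Lemma 2 (Confinement):* Assume a)–c). There are $\epsilon_1,C>0$ and $c_1\in(0,1]$ with the following property. Let $0<\epsilon\le\epsilon_1$, and suppose $\sigma_k\le c_1\epsilon^2$ for all $k\ge K$. On the event $\{\nu_K(r)\le c_1\epsilon\}$,
$$\Pr\Big\{\max_{K\le k\le n}\nu_k(r)>\epsilon\ \Big|\ \mathcal F_K\Big\}\le CN(1+S_n)e^{-c_1N\epsilon^2}.$$

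The proof, in Appendix A, is an exponential drift argument in the tradition of [17].

## IV. Rate of Convergence Under Gaussian Mutation

To obtain the dependence on $\epsilon$, we specialize the mutation.

e) The displacement at time $k$ has law $\mathcal N(0,\sigma_k^2I)$. The $\sigma_k$ are positive, nonincreasing and tend to zero, and $1/\sigma_{k+1}-1/\sigma_k\le L$ for some $L\ge1$.

This implies c) and d) for every $\mu_0$. It includes $\sigma_k=\sigma_0(k+1)^{-\gamma}$ for $0<\gamma\le1$.

*Theorem 2 (Concentration Over the Whole History):* Assume a), b) and e). There are $c,C>0$ such that, for all $N,n\ge1$, all $\epsilon>0$, and all measurable $\varphi$ with $|\varphi-\varphi(x^*)|\le r$,
$$\Pr\Big\{\max_{k\le n}|\nu_k(\varphi)-\mu_k(\varphi)|>\epsilon\Big\}\le CN(1+S_n)e^{-cN\epsilon^2}.\tag{5}$$
In particular,
$$E\max_{k\le n}|\nu_k(\varphi)-\mu_k(\varphi)|\le C\sqrt{\frac{\log(2N+S_n)}{N}}.\tag{6}$$

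The proof is in Appendix D. Up to scaling, the theorem covers every bounded Lipschitz statistic. Hence the right side of (6) also bounds, for all $k\le n$, the distance $d$ between $\mu_k$ and the law of one member of generation $k$. That marginal law is the object studied in [1].

The rate comes from a balance. The recursion needs about $1/\sigma_k$ generations to forget a sampling error, but each such error has variance only about $\sigma_k/N$. The following lemma, proved in Appendix C, supplies the required estimate.

*Lemma 3 (Forgetting at the Mutation Scale):* Assume a), b) and e). There is $K_0$ such that the following hold for $K_0\le p\le k$, with $j=k-p$ and $H=Q_{p,k}1$.

(i) For every $R\ge1$, $H(x)\ge c_R\|H\|$ whenever $|x|\le R\sqrt{\sigma_p}$. Here $c_R>0$ does not depend on $p$ or $k$.

(ii) If $|\varphi|\le r$, there is a number $\vartheta$ with $|\vartheta|\le C\sqrt{\sigma_k}$ and
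$$|Q_{p,k}(\varphi-\vartheta)|\le C\|H\|\,\omega_{p,k},\qquad \omega_{p,k}=e^{-cj\sigma_k}\min\{(j+1)^{-1/2},\ r+\sqrt{\sigma_k}\}.$$

The factor $\sqrt{\log N}$ in (6) cannot be removed.

*Theorem 3 (Optimality):* Assume a), b) and e), with $\sigma_k=\sigma_0(k+1)^{-\gamma}$ and $0<\gamma<1$. Let $\varphi$ be the first coordinate of $x-x^*$, truncated to $[-1,1]$. For some $c>0$,
$$\Pr\Big\{\max_{k\le2\sqrt N}|\nu_k(\varphi)-\mu_k(\varphi)|\ge c\sqrt{\log N/N}\Big\}\xrightarrow[N\to\infty]{}1 .$$
Hence, for $1/2<\gamma<1$ and $N\to\infty$,
$$E\sup_{k\ge0}|\nu_k(\varphi)-\mu_k(\varphi)|\asymp\sqrt{\log N/N}.$$

The proof is in Appendix E.

## V. Conclusion and Discussion

- **Range of validity:** Under a)–d), the infinite-population recursion describes a run until the accumulated mutation variance is exponential in $N$. It describes the entire run exactly when that variance is finite.
- **Accuracy:** Under a), b) and e), the Monte Carlo rate survives the loss of mixing, up to a logarithm. The logarithm is necessary for the schedules of Theorem 3.
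- **Limitations:** Conditions b)–d) are additional to those of the fixed-generation theorem in [1]. Our conclusions concern weak distances, not pointwise densities. The constants may be large in high dimension or for a narrow peak. We have not matched the exponential constants in (2) and (3), and we do not treat crossover or several global maxima.

## Appendices

### Appendix A. Proof of Lemma 2

*Preliminaries.* Let $u=1-g$. By b), there is $\delta_0>0$ such that on $\{|x|\le2\delta_0\}$ the function $u$ is $C^3$, $u\asymp|x|^2$ and $|\nabla u|\asymp|x|$. Also $u_0=\inf_{|x|\ge\delta_0}u>0$.

Take a smooth, nondecreasing, $1$-Lipschitz function $\chi$ with $\chi(t)=t$ for $t\le u_0/2$ and $\chi$ constant for $t\ge u_0$. Then $v=\chi(u)$ takes values in $[0,1]$ and is $C^3$ with bounded derivatives. Moreover,
$$v\asymp r^2,\qquad|\nabla v|^2\le Cv,\qquad v=u\ \text{ and }\ |\nabla v|^2\ge cv\ \text{ on }\{v<u_0/2\}.\tag{A1}$$

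If $F$ is a nondecreasing $\theta$-Lipschitz function of $v$, then for every probability measure $\mu$,
$$\operatorname{Cov}_\mu(g,F)=-\tfrac12\iint|u(x)-u(y)|\,|F(x)-F(y)|\,d\mu\,d\mu\le-\operatorname{Var}_\mu(F)/\theta.\tag{A2}$$
Taylor's formula and c) give
$$|M_kh-h|\le C\sigma_k^2\|D^2h\|,\qquad \big|M_kh-h-\tfrac12E[w^TD^2h\,w]\big|\le C\sigma_k^3\|D^3h\|.\tag{A3}$$

*A barrier.* Let $0<a\le a_0<u_0/6$ and $\sigma_k\le c_0a$, where $a_0$ and $c_0$ are small. Constants in this appendix do not depend on $a$. Put
$$\psi=e^{-bv/a},\qquad Z=\{a\le v\le3a\}.$$
We have $D^2\psi=(b/a)\psi\,[(b/a)\nabla v\nabla v^T-D^2v]$. On $Z$, c) and (A1) give
$$E[w^TD^2\psi\,w]\ge(b/a)\psi\,\sigma_k^2(cb-C),$$
with $c,C$ independent of $b$. Fix $b$ so that $cb-C\ge1$. By (A1), $\|D^2\psi\|\le C/a$ and $\|D^3\psi\|\le Ca^{-3/2}$. For small $c_0$, (A3) yields
$$|M_k\psi-\psi|\le C\sigma_k^2/a\ \text{ everywhere},\qquad M_k\psi-\psi\ge c\sigma_k^2/a\ \text{ on }Z.\tag{A4}$$

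For $0<\eta\le1$ define
$$F=af(v/a),\qquad f(t)=\frac14\Big[\frac{1-e^{-bt}}b+\eta\big(\sqrt{1+t}-1\big)\Big].$$
Then $0<f'\le1/2$, $0\le F\le1/2$ and $|\nabla F|\le C\sqrt a$. By (A1), the Hessian of $\sqrt{a^2+av}$ is bounded uniformly in $a$. Hence (A3) and (A4) give $M_kF-F\le C\sigma_k^2$ everywhere. With $\eta$ fixed small enough, they also give $M_kF-F\le-c\sigma_k^2$ on $Z$.

Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $M_ke^F\le e^F(1+M_kF-F+Ca\sigma_k^2)$. For small $a_0$ this implies
$$M_ke^F\le e^F\big(1+C\sigma_k^2\mathbf 1_{Z^c}\big).\tag{A5}$$

*One generation.* Let $\mu$ be any probability measure, and set $z=\mu(F)$ and $Y=F-z$. By (A5), and (A2) with $\theta=1/2$,
$$\begin{aligned}\mu(g)\,\Phi_k(\mu)(e^Y)&\le\mu(g)+\operatorname{Cov}_\mu(g,F)+\mu(Y^2)+C\sigma_k^2\mu(Z^c)\\&\le\mu(g)-\mu(Y^2)+C\sigma_k^2\mu(Z^c).\end{aligned}$$
So $\Phi_k(\mu)(e^Y)\le1+C\sigma_k^2$ in all cases.

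Set $z_1=af(3/2)$ and $z_2=af(5/2)$. If $z_1\le z\le z_2$, then $|Y|\ge ca$ on $Z^c$. For small $c_0$ the variance term dominates, and $\Phi_k(\mu)(e^Y)\le1$.

*All generations.* Suppose $\sigma_k\le c_0a$ for all $k\ge K$, and let $V_k=e^{N\nu_k(F)}$. Conditional independence gives $E[V_{k+1}|\mathcal F_k]=\Phi_k(\nu_k)(e^F)^N$. Whenever $\nu_k(F)\le z_2$, the two cases above show that
$$E[V_{k+1}|\mathcal F_k]\le V_k+e^{Nz_1}\big(e^{CN\sigma_k^2}-1\big)\le V_k+CN\sigma_k^2e^{N(z_1+z_2)/2}.$$
The last step uses $C\sigma_k^2\le(z_2-z_1)/2$, which holds for small $c_0$.

Stop at the first $k\ge K$ with $\nu_k(F)>z_2$. On $\{\nu_K(F)\le z_1\}$, optional stopping and Markov's inequality give
$$\Pr\Big\{\max_{K\le k\le n}\nu_k(F)>z_2\ \Big|\ \mathcal F_K\Big\}\le(1+CNS_n)e^{-N(z_2-z_1)/2}.$$
Here $z_2-z_1$ is a constant multiple of $a$.

Finally, $f(t)\le C\sqrt t$ for all $t\ge0$, and $f(t)\ge c\sqrt t$ for $t\ge1$. Therefore $F\le C\sqrt a\,r$ and $r\le C(\sqrt a+F/\sqrt a)$. Thus $\nu(r)\le c\sqrt a$ implies $\nu(F)\le z_1$, and $\nu(F)\le z_2$ implies $\nu(r)\le C\sqrt a$. Choose $a$ so that this last bound equals $\epsilon$. **Q.E.D.**

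### Appendix B. Proof of Theorem 1

*Convergence of the recursion.* Results of this kind go back to [1], [2]; we need one under a)–d). Fix $a\le a_0$, and let $h=(\psi-e^{-3b})_+$.

For large $k$, (A4) and $M_kh\ge(M_k\psi-e^{-3b})_+$ give
$$M_kh\ge h-C(\sigma_k^2/a)\mathbf 1_{\{v<a\}}.$$
Applying (A2) to $-h$, we obtain
$$\mu_k(g)\,[\mu_{k+1}(h)-\mu_k(h)]\ge(a/b)\operatorname{Var}_{\mu_k}(h)-C(\sigma_k^2/a)\,\mu_k(v<a).$$
On $\{v<a\}$ we have $h\ge h_0=e^{-b}-e^{-3b}$. For large $k$ there are two cases.

- If $\mu_k(h)\le h_0/2$, the variance is at least $\mu_k(v<a)h_0^2/4$, so $\mu_{k+1}(h)\ge\mu_k(h)$.
- Otherwise $\mu_{k+1}(h)\ge h_0/4$.

By d), $\mu_k(h)>0$ for $k\ge1$. Hence $\mu_k(v\le3a)\ge\mu_k(h)\ge q$ for some $q>0$ and all large $k$. Now (A2) and (A3) give
$$\mu_{k+1}(v)\le\mu_k(v)-\operatorname{Var}_{\mu_k}(v)+C\sigma_k^2\le\mu_k(v)-q\,(\mu_k(v)-3a)_+^2+C\sigma_k^2 .$$
Since $\sigma_k\to0$, this forces $\limsup\mu_k(v)\le3a$. As $a$ is arbitrary, $\mu_k(v)\to0$ and $\mu_k(r)\to0$.

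*Part (i).* Let $\epsilon'=\min(\epsilon/4,\epsilon_1)$. Choose $K$ so that $\sigma_k\le c_1\epsilon'^2$ and $\mu_k(r)\le c_1\epsilon'/2$ for $k\ge K$. By Lemma 1, outside an event of probability $Ce^{-cN}$, we have $d(\nu_k,\mu_k)\le\epsilon$ for $k\le K$, and $\nu_K(r)\le c_1\epsilon'$.

For later generations use Lemma 2 with $\epsilon'$, together with $d(\nu_k,\mu_k)\le2\nu_k(r)+2\mu_k(r)$. Lowering $c$ absorbs the factor $N$ and gives (2).

*Part (ii).* Let $\mu$ satisfy $z=\mu(v)\le z_0\le u_0/4$, and put $Y=v-z$. Then $|u-z|\le C_1|Y|$ everywhere, with $C_1=4/u_0$. Indeed, either $u=v$, or $|Y|\ge u_0/4$. Consequently
$$\mu(gY)=-\mu((u-z)Y)\ge-C_1\mu(Y^2).$$
Take $\theta=3\rho C_1$ and $z_0\le1/\theta$. Since $e^y\ge1+y+y^2/3$ for $y\ge-1$,
$$\mu(ge^{\theta Y})\ge\mu(g)-\theta C_1\mu(Y^2)+\frac{\theta^2}{3\rho}\mu(Y^2)=\mu(g).\tag{B1}$$

The Hessian of $v$ is positive definite near $0$. So (A3) gives $M_kv-v\ge\sigma_k^2(c-Cv)$ everywhere, for large $k$. By convexity,
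$$M_ke^{\theta v}\ge e^{\theta v}+\theta\sigma_k^2(c-Ce^\theta v).$$
Integrate against $g\,d\mu/\mu(g)$, use (B1), and take $z_0$ small. The result is
$$\Phi_k(\mu)(e^{\theta v})\ge e^{\theta z}+c\sigma_k^2.\tag{B2}$$

Choose $K\ge1$ so that (B2) holds and $\mu_k(v)\le z_0/2$ for $k\ge K$. Let $V_k=e^{\theta N\nu_k(v)}\le e^{\theta N}$, and let $\tau$ be the first $k\ge K$ with $\nu_k(v)>z_0$. For $K\le k<\tau$, (B2) gives $E[V_{k+1}|\mathcal F_k]\ge V_k+c\sigma_k^2$. By optional stopping, for $n\ge K$,
$$c\,(S_n-S_K)\Pr\{\tau>n\}\le e^{\theta N}.$$
Because $v$ is bounded and Lipschitz, the event in (3) implies $\tau>n$ if $\epsilon_0$ is small. This proves (3) when $S_n\ge2S_K$. For smaller $S_n$, (3) is trivial after increasing $C$.

Letting $n\to\infty$ in (2) and (3) gives (4). **Q.E.D.**

### Appendix C. Proof of Lemma 3

We pass to normalized kernels, as in [11], and apply the weighted contraction argument of Hairer and Mattingly [18]. The work lies in making the constants independent of the mutation size.

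*Short intervals.* Let $\delta=1/(8L)$, and take $K_0$ with $\sigma_{K_0}\le\delta$. For $K_0\le p\le q$, call $[p,q]$ *short* if $(q-p)\sigma_q\le4\delta$. Call it a *block* if also $(q-p)\sigma_q\ge\delta$. On a short interval, e) gives $\sigma_q\le\sigma_p\le2\sigma_q$.

Let $X_i$ be the mutation random walk started at $X_p=x$. Then
$$Q_{p,q}h(x)=E\Big[h(X_q)\prod_{i=p}^{q-1}g(X_i)\Big],\qquad e^{-C|x|^2}\le g(x)\le e^{-cr(x)^2}.$$
On a short interval of length $j$, let $D=\max_{p\le i\le q}|X_i-x|$. Doob's inequality gives
$$E[D]\le C\sqrt j\,\sigma_q\le C\sqrt{\sigma_q}\le C(j+1)^{-1/2}.\tag{C1}$$
Either $r(x)\le2D$, or $r(X_i)\ge r(x)/2$ for all $i$. Hence
$$r(x)\prod_{i=p}^{q-1} g(X_i)\le2D+r(x)e^{-cjr(x)^2}.$$
Since also $r(X_q)\le r(x)+D$, we get
$$r\,Q_{p,q}1\le C(j+1)^{-1/2},\qquad Q_{p,q}r\le C\min\{(j+1)^{-1/2},\ r+\sqrt{\sigma_q}\}.\tag{C2}$$
By Jensen's inequality,
$$Q_{p,q}1(x)\ge e^{-Cj(|x|^2+\sigma_q)}\ge c_R\qquad(|x|\le R\sqrt{\sigma_p}).\tag{C3}$$
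These bounds prove the lemma, with $\vartheta=0$, when $[p,k]$ is short.

*Blocks.* On a block, $X_q-X_p$ is Gaussian with variance comparable to $\sigma_q$. The kernel $Q_{p,q}$ has a density $B(x,y)$ satisfying
$$B\le C\sigma_q^{-m/2},\qquad B(x,y)\ge c_R\sigma_q^{-m/2}\quad(|x|,|y|\le R\sqrt{\sigma_p}).\tag{C4}$$
For the lower bound, condition on $X_q=y$ and apply Jensen's inequality. The Gaussian bridge has mean on the segment $[x,y]$ and covariance at most $C\sigma_qI$, so $\sum_iE|X_i|^2\le C_R$.

Suppose $[p,k]$ is not short. Starting from $k$ and moving backward, cut off intervals of length $\lceil\delta/\sigma_q\rceil$, where $q$ is the current right end. Merge the remainder into the last interval cut. This yields blocks with endpoints $k=t_0>\dots>t_I=p$, where $I\ge(k-p)\sigma_k/(4\delta)$.

Put $B_i=Q_{t_i,t_{i-1}}$ and $H_i=Q_{t_i,k}1$, so that $H_i=B_iH_{i-1}$. Let $U_i(R)=\{|x|\le R\sqrt{\sigma_{t_i}}\}$. By (C2),
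$$B_i1\le C/R\quad\text{outside }U_i(R),\qquad\text{provided }R\sqrt{\sigma_{K_0}}\le1.\tag{C5}$$
We use (C5) for only three values of $R$, none depending on $K_0$, and enlarge $K_0$ accordingly.

*Part (i).* Let $s_i=\|H_i\|$, and let $\bar s_i$ be the average of $H_i$ over $U_i(1)$. By (C4), for $R\ge1$,
$$H_i\ge c_R\,\sigma_{t_{i-1}}^{-m/2}\int_{U_{i-1}(R)}H_{i-1}\quad\text{on }U_i(R).\tag{C6}$$
In particular, $\bar s_i\ge c_*\bar s_{i-1}$ for a constant $c_*>0$.

For $i\ge2$, split $B_iH_{i-1}$ into integrals over $U_{i-1}(R)$ and its complement. Bound the first by (C4) and (C6). For the second, use $H_{i-1}\le s_{i-2}B_{i-1}1$ and (C5). This gives $s_i\le C_R\bar s_i+(C/R)s_{i-2}$, and so
$$\frac{s_i}{\bar s_i}\le C_R+\frac{C}{Rc_*^2}\,\frac{s_{i-2}}{\bar s_{i-2}}.$$
Choose $R$ so that the last coefficient is at most $1/2$. Since $s_0=\bar s_0=1$ and $s_1/\bar s_1\le1/c_*$, we obtain $s_i\le C\bar s_i$ for all $i$. Together with (C6), this gives
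$$cs_{i-1}\le s_i\le s_{i-1},\qquad H_i\ge c_Rs_i\ \text{ on }U_i(R)\ \text{ for every }R\ge1.\tag{C7}$$
Part (i) is the case $i=I$.

*Part (ii).* Define Markov kernels and weights by
$$P_ih=B_i(H_{i-1}h)/H_i,\qquad W_i=s_i/H_i\ge1 .$$
We have $P_iW_{i-1}=(s_{i-1}/s_i)(B_i1)W_i$. Use (C5) outside a large ball $U_i(R)$ and (C7) inside it. For a constant $\Lambda$, this gives
$$P_iW_{i-1}\le\tfrac12W_i+\Lambda.\tag{C8}$$

If $W_i(x)\le8\Lambda$, then $B_i1(x)\ge H_i(x)/s_{i-1}\ge c$. By (C5), $x\in U_i(R')$ for a fixed $R'\ge1$. For all such $x$, (C4) gives
$$P_i(x,dy)\ge c\,\sigma_{t_{i-1}}^{-m/2}\,\mathbf 1_{U_{i-1}(1)}(y)\,\frac{H_{i-1}(y)}{s_{i-1}}\,dy .$$
The right side does not depend on $x$. Because $s_{i-1}\le C\bar s_{i-1}$, its mass is at least a constant $\alpha\in(0,1)$.

Let $\eta=\alpha/(2\Lambda)$, and define
$$[h]_i=\sup_{x,y}\frac{|h(x)-h(y)|}{2+\eta W_i(x)+\eta W_i(y)}.$$
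Fix $x,y$, and write $W=W_i(x)+W_i(y)$. Let $(X,Y)$ be a maximal coupling of $P_i(x,\cdot)$ and $P_i(y,\cdot)$. By (C8),
$$|P_ih(x)-P_ih(y)|\le[h]_{i-1}\big(2\Pr\{X\ne Y\}+\alpha+\eta W/2\big).$$
If $W\le8\Lambda$, the factor in parentheses is at most $2-\alpha+\eta W/2$. If $W>8\Lambda$, then $\eta W>4\alpha$ and the factor is at most $2+3\eta W/4$. In both cases it is at most $\lambda(2+\eta W)$ for a constant $\lambda<1$. Thus $[P_ih]_i\le\lambda[h]_{i-1}$.

Now let $h_i=Q_{t_i,k}\varphi/H_i$, so that $h_i=P_ih_{i-1}$. By (C2) and (C7), $|h_1|\le C\sqrt{\sigma_k}\,W_1$. Therefore $[h_I]_I\le C\lambda^I\sqrt{\sigma_k}$.

Set $\vartheta=h_I(0)$. Since $W_I(0)\le C$, iterating (C8) gives $|\vartheta|\le C\sqrt{\sigma_k}$. Moreover,
$$|Q_{p,k}(\varphi-\vartheta)|=H_I\,|h_I-h_I(0)|\le C\lambda^I\sqrt{\sigma_k}\,H_IW_I=C\lambda^I\sqrt{\sigma_k}\,s_I.$$
Finally, $\lambda^I\le e^{-2cj\sigma_k}$ for a small $c$, where $j=k-p$, and $\sqrt{(j+1)\sigma_k}\,e^{-cj\sigma_k}\le C$. This proves (ii). **Q.E.D.**

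### Appendix D. Proof of Theorem 2

We may assume $\varphi(0)=0$, so that $|\varphi|\le r$. We use the standard telescoping decomposition [8, Chapter 7] while $\sigma_k$ exceeds a multiple of $\epsilon^2$, and Lemma 2 afterward.

*Localization.* Apply Lemma 3 with $p=K_0$ and test function $r$. Part (i), with a fixed large $R$, gives $\mu_{K_0}(H)\ge c\|H\|$. By e), $(k-K_0+1)^{-1/2}\le C\sqrt{\sigma_k}$. Part (ii) then yields
$$\mu_k(r)\le A_0\sqrt{\sigma_k}\qquad(k\ge K_0)\tag{D1}$$
for a constant $A_0$.

Put $A_1=A_0+1$ and $A_2=\sqrt2(\rho A_1+\sqrt m)$. Fix $K\ge K_0$ with $2A_2\sqrt{\sigma_K}<1$, and define
$$\tau=\inf\{k\ge K:\nu_k(r)>A_1\sqrt{\sigma_k}\}.$$
For $p>K$, the event $\{\tau\ge p\}$ belongs to $\mathcal F_{p-1}$. On it,
$$\pi_p(r)\le\rho\,\nu_{p-1}(r)+\sqrt m\,\sigma_{p-1}\le A_2\sqrt{\sigma_p}.$$
So $\pi_p$ gives mass at least $1/2$ to $\{|x|\le2A_2\sqrt{\sigma_p}\}$.

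*Decomposition.* Fix $k\ge K$. For $K\le p\le k$, now write $H_p=Q_{p,k}1$ and $y_p=\nu_p(Q_{p,k}\varphi)/\nu_p(H_p)$. Then $y_k=\nu_k(\varphi)$. For $p>K$ we also have $y_{p-1}=\pi_p(Q_{p,k}\varphi)/\pi_p(H_p)$. Therefore
$$y_p-y_{p-1}=\frac{\nu_p(f_p)}{1+\zeta_p},\qquad f_p=\frac{Q_{p,k}(\varphi-y_{p-1})}{\pi_p(H_p)},\qquad\zeta_p=\frac{\nu_p(H_p)}{\pi_p(H_p)}-1 .$$
The function $f_p$ is determined by $\mathcal F_{p-1}$, and $\pi_p(f_p)=0$.

On $\{\tau\ge p\}$, Lemma 3 gives $\pi_p(H_p)\ge c\|H_p\|$ and $|y_{p-1}-\vartheta|\le C\pi_p(\omega_{p,k})$. Hence
$$|f_p|\le C\big(\omega_{p,k}+\pi_p(\omega_{p,k})\big).$$
Also $\pi_p(\omega_{p,k})\le C\sqrt{\sigma_k}$. To see this, use the second term in the minimum defining $\omega_{p,k}$ when $[p,k]$ is short, and the first otherwise.

With $\beta_p=e^{-c(k-p)\sigma_k}(k-p+1)^{-1/2}$, it follows that on $\{\tau\ge p\}$,
$$\|f_p\|\le C\beta_p,\qquad\pi_p(f_p^2)\le C\beta_p\sqrt{\sigma_k},\qquad\text{where }\sum_{p\le k}\beta_p\le C/\sqrt{\sigma_k}.\tag{D2}$$

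*Linear part.* For $|\lambda|\le cN$, conditional independence gives, on $\{\tau\ge p\}$,
$$E[e^{\lambda\nu_p(f_p)}|\mathcal F_{p-1}]=\pi_p(e^{\lambda f_p/N})^N\le e^{\lambda^2\pi_p(f_p^2)/N}.\tag{D3}$$
By (D2), the sum $\sum_{p=K+1}^k\mathbf 1_{\{\tau\ge p\}}\nu_p(f_p)$ has moment generating function at most $e^{C\lambda^2/N}$. For $0<t\le1$, its absolute value therefore exceeds $t$ with probability at most $2e^{-cNt^2}$.

*Remainder.* Let $0<t\le1/2$. On $\{\tau\ge p\}$, Hoeffding's inequality gives $|\nu_p(f_p)|\le t\beta_p$ and $|\zeta_p|\le t$, except with conditional probability $4e^{-cNt^2}$. When both hold, $|y_p-y_{p-1}-\nu_p(f_p)|\le2t^2\beta_p$. Thus
$$\Pr\Big\{\tau\ge k,\ \sum_{p=K+1}^k|y_p-y_{p-1}-\nu_p(f_p)|>\frac{Ct^2}{\sqrt{\sigma_k}}\Big\}\le4ke^{-cNt^2}.\tag{D4}$$

*Initial term.* Both $Q_{K,k}(\varphi-\mu_k(\varphi))/\mu_K(H_K)$ and $H_K/\mu_K(H_K)$ are deterministic functions. By Lemma 3(i) they are bounded uniformly in $k$. Their $\mu_K$-means are $0$ and $1$, and the ratio of their $\nu_K$-means is $y_K-\mu_k(\varphi)$. Lemma 1 at the fixed generation $K$ gives $|y_K-\mu_k(\varphi)|\le2t$, except with probability $Ce^{-cNt^2}$.

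Combining the three estimates and rescaling $t$, we obtain, for $0<t\le\sqrt{\sigma_k}$,
$$\Pr\{\tau\ge k,\ |\nu_k(\varphi)-\mu_k(\varphi)|>t\}\le C(k+1)e^{-cNt^2}.\tag{D5}$$
Taking $\varphi=r$ and using (D1) gives
$$\Pr\{\tau=k\}\le C(k+1)e^{-cN\sigma_k}.\tag{D6}$$

*Conclusion.* The error never exceeds $2$. By adjusting constants, it suffices to prove (5) for small $\epsilon$ with $N\epsilon^2\ge1$.

Fix $0<c_2\le c_1/4$ with $A_1\sqrt{c_2}\le c_1/2$. Let $K_1$ be the first $k$ with $\sigma_k\le c_2\epsilon^2$. For small $\epsilon$ we have $K_1>K$, and $\sigma_k\ge c_2\epsilon^2/2$ for all $k\le K_1$. Consequently
$$n_1=\min(n,K_1)\le CS_n\epsilon^{-4}\le CN^2S_n .$$

Sum (D5), with $t=\epsilon\sqrt{c_2/2}$, and (D6) over $K\le k\le n_1$. Use Lemma 1 for $k<K$. Outside an event of probability $C(n_1+1)^2e^{-cN\epsilon^2}$, all errors up to $n_1$ are at most $\epsilon$, and $\tau>n_1$.

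If $n>K_1$, then $\tau>K_1$ gives $\nu_{K_1}(r)\le c_1\epsilon/2$. Apply Lemma 2 with $\epsilon/2$. Except with probability $CN(1+S_n)e^{-cN\epsilon^2}$, we have $\nu_k(r)\le\epsilon/2$ for $K_1\le k\le n$. By (D1), $\mu_k(r)\le\epsilon/2$ there as well, so the errors remain at most $\epsilon$.

The probability in (5) is therefore at most $CN^4(1+S_n)^2e^{-cN\epsilon^2}$. A probability is at most its fourth root, which gives (5). Integrating the tail bound gives (6). **Q.E.D.**

### Appendix E. Proof of Theorem 3

We keep the notation of Appendix D and take $N$ large. Let $T=\lfloor\sqrt N\rfloor$, $\sigma=\sigma_{2T}\asymp N^{-\gamma/2}$ and $s=\sqrt\sigma$. For $T\le p\le2T$ we have $\sigma\le\sigma_p\le2\sigma$. Let $U_\pm$ be the balls of radius $s$ centered at $\pm2se_1$, where $e_1$ is the first coordinate vector.

*The population stays spread out.* For $T\le p\le2T$, take a block $[p',p]$. By (D1), $\mu_{p'}$ gives mass at least $1/2$ to $\{|x|\le2A_0\sqrt{\sigma_{p'}}\}$. Then (C4) and $Q_{p',p}1\le1$ give $\mu_p(U_\pm)\ge2c_3$ for a constant $c_3>0$.

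The functions $s\mathbf 1_{U_\pm}$ are bounded by $r$. So (D5), with $t=c_3s$, and (D6) show that the event
$$\Omega=\{\tau>2T,\ \ \nu_p(U_\pm)\ge c_3\text{ for both signs and all }T\le p\le2T\}$$
has probability tending to one.

*Variance within a window.* Let $\ell=\lfloor\eta/\sigma\rfloor$, where $0<\eta\le2\delta$ is a small constant. The interval $(T,2T]$ contains $J\ge cN^{(1-\gamma)/2}$ disjoint windows $(k-\ell,k]$. In each window, define $y_p$ and $f_p$ using its right endpoint $k$.

Let $p$ lie in the window, and let $x\in U_\pm$. The interval $[p-1,k]$ is short, so (C3) and (C1) give
$$H_{p-1}(x)\ge c_4,\qquad|Q_{p-1,k}\varphi(x)-\varphi(x)H_{p-1}(x)|\le C\sqrt\eta\,s,$$
with $c_4$ and $C$ independent of $\eta$. For every real $y$, we have $|\varphi-y|\ge s$ throughout one of the two balls. Fix $\eta$ so small that $|Q_{p-1,k}(\varphi-y)|\ge c_4s/2$ on that ball.

Let $\Gamma_p\in\mathcal F_{p-1}$ be the event that $\tau\ge p$ and $\nu_{p-1}(U_\pm)\ge c_3$ for both signs. By Jensen's inequality, $g\le1$ and $\pi_p(H_p)\le1$,
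$$\pi_p(f_p^2)\ge\nu_{p-1}\big([Q_{p-1,k}(\varphi-y_{p-1})]^2\big)\ge c\sigma\quad\text{on }\Gamma_p.\tag{E1}$$

*A large fluctuation in some window.* Set $\xi_p=\nu_p(f_p)$ on $\Gamma_p$. Off $\Gamma_p$, let $\xi_p$ be an independent $\mathcal N(0,\sigma/N)$ variable, which we add to the history at time $p$. Let $\Xi$ be the sum of the $\xi_p$ over a window.

For $|\lambda|\le cN$, (E1) and $e^y\ge1+y+y^2/3$ give $E[e^{\lambda\xi_p}|\mathcal F_{p-1}]\ge e^{c\lambda^2\sigma/N}$. Upper bounds follow from (D2) and (D3). Since $\ell\sigma\asymp1$,
$$e^{c\lambda^2/N}\le E[e^{\lambda\Xi}|\mathcal F_{k-\ell}]\le e^{C\lambda^2/N}.$$

Take $|\lambda|=\eta'\sqrt{N\log N}$. Give $\lambda$ the sign of $y_{k-\ell}-\mu_k(\varphi)$, which is known at the start of the window, choosing the positive sign in case of a tie. The Paley–Zygmund inequality for $e^{\lambda\Xi}$ gives
$$\Pr\Big\{\operatorname{sign}(\lambda)\,\Xi\ge\tfrac12c\eta'\sqrt{\log N/N}\ \Big|\ \mathcal F_{k-\ell}\Big\}\ge\tfrac14N^{-4C\eta'^2}.$$
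Fix $\eta'>0$ with $4C\eta'^2<(1-\gamma)/2$. The probability that this event fails in every window is at most $(1-\tfrac14N^{-4C\eta'^2})^J$, which tends to zero.

On $\Omega$, every $\xi_p$ equals $\nu_p(f_p)$. Apply (D4) with $t=N^{-2/5}$, noting that $t^2/\sqrt\sigma=o(N^{-1/2})$. With probability tending to one, simultaneously for all windows,
$$\nu_k(\varphi)-\mu_k(\varphi)=\big(y_{k-\ell}-\mu_k(\varphi)\big)+\Xi+o(N^{-1/2}).$$
In a successful window the first two terms do not have opposite signs. This proves the first assertion. The second follows by letting $n\to\infty$ in (6), since $\sum_k\sigma_k^2<\infty$ for $\gamma>1/2$. **Q.E.D.**
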